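# A Linearly Convergent Dual-Based Algorithm for Every Solvable Convex Quadratically Constrained Program

Claude

*Autonomous unpublished manuscript*

We show that every solvable convex quadratically constrained program can be solved at a linear rate by a dual method that uses its matrices only through matrix-vector products. Neither strict convexity nor a constraint qualification is needed. The rate is explicit and depends only on the number of constraints and on a condition number of the matrices. Up to logarithmic factors, the dependence on this condition number is optimal among span methods.

*Key words:* quadratically constrained problems; dual methods; matrix-vector products; degenerate problems; linear convergence

*MSC2020 subject classification:* Primary: 90C25, 90C20; secondary: 90C60, 65K05

## 1. Introduction.

When a convex quadratically constrained program (QCQP) has a very large number $n$ of variables, multiplying its matrices by vectors may be the only affordable operation. Interior point methods converge linearly on such problems (Nesterov and Nemirovskii [10]), but each of their steps requires a linear system of order $n$, whose conditioning can deteriorate as the solution is approached. It is thus natural to ask when matrix-vector products suffice for a linear rate that does not depend on $n$.

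Beck and Teboulle [2] proved that a dual gradient projection method converges linearly when the objective and all $m$ constraints are strictly convex and Slater's condition holds. Their method inverts each matrix once and then uses only elementary operations. Its rate comes from an error bound whose constant is obtained by compactness.

Later results relax these assumptions but retain a regularity condition. Necoara and Fercoq [8] study dual coordinate descent for a strongly convex objective under Slater's condition. Wang and Pong [17] obtain a linear rate for a Dykstra-type projection method under a relative interior condition and a form of strict complementarity. Recent primal-dual and splitting methods allow a merely convex objective, and converge linearly under metric subregularity of the KKT map (Aybat and Wang [1]) or strict complementarity (Ding et al. [4], Li et al. [6]). Explicit bounds, logarithmic or polylogarithmic in the accuracy $\varepsilon$, are known when all the functions are strongly convex (Nesterov [9, §2.3]), or when the objective is strongly convex and multipliers exist (Xu [18], Zhang and Lan [19]). Without strong convexity, the bounds in [18, 19] grow like $\varepsilon^{-1/2}$.

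Very simple problems violate these conditions. The projection of a point onto the intersection of two externally tangent discs generally has no multipliers. The problem

$$\min\{x_0^2:\ x_i^2\le x_{i-1},\ i=1,\dots,m\}$$

is strictly feasible, yet it has feasible points at distance at least $s$ from its solution with objective value $s^{2^{m+1}}$.

In this paper we remove all these conditions. For **every** solvable convex QCQP, our algorithm finds an $\varepsilon$-feasible and $\varepsilon$-optimal point with

$$O\big(m^4\,\kappa\,\log^2(2m\kappa)\,\log(2mMR/\varepsilon)\big)\tag{1}$$

matrix-vector products, while storing $O(m^2)$ vectors. Here $\kappa$ is a condition number of the matrices alone. It is always finite, and it equals one for the problem displayed above. The numbers $M$ and $R$ bound the size of the data and of one solution. Thus the cost of each additional digit is independent of $n$, of the linear and constant terms, and of any error bound constant. To our knowledge, no such bound was available. The algorithm differs from that of [2]: it inverts no matrix of order $n$, but solves one system of order $m+2$ per iteration. We work in exact arithmetic, and we do not claim that the power of $m$ is optimal.

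Our first task, in §2, is to make the ordinary Lagrangian dual usable without inversions. Several ingredients are borrowed. The redundant constraint and the copies of the variable come from [2]. The outer iteration is a method of centers in the spirit of Renegar [11], analyzed by self-concordance [10]. Sorting weights into layers goes back to Vavasis and Ye [15]. Related iterative solvers and preconditioners are due to Bobrovnikova and Vavasis [3] and Monteiro et al. [7]; see also Kelner et al. [5]. Polynomial approximations of projectors are used as in Scaman et al. [14] and Salim et al. [13].

The new ingredient is a representation of the derivatives of the dual function that survives any reordering of the layers. Restoring its accuracy after a step has a fixed cost, however widely the multipliers differ in size. Our second task, in §3, is to prove this and deduce (1). We also show there that the factor $\kappa$ cannot be replaced by a smaller power, even for $m=1$. Three auxiliary results are given in the appendix.

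## 2. A dual approach for general (QCQP).

Let $m\ge1$, and let $Q_0,\dots,Q_m$ be $n\times n$ positive semidefinite matrices. The problem is

$$\text{(QCQP)}\qquad f^*=\min\{f_0(x):\ f_i(x)\le0,\ i=1,\dots,m\},\qquad f_i(x)=\tfrac12x^TQ_ix+b_i^Tx+c_i .$$

Our only assumption is that its optimal set $X^*$ is nonempty. A point $x$ is an *$\varepsilon$-solution* if $f_0(x)\le f^*+\varepsilon$ and $f_i(x)\le\varepsilon$ for $i=1,\dots,m$. A *product* is one multiplication of one matrix $Q_i$ by one vector.

After dividing all the functions by a common number, we may suppose that $\sum_{i=0}^mQ_i\preceq I$. Write $Q_J=\sum_{i\in J}Q_i$. The algorithm is given a number $\kappa\ge1$ such that

$$\text{every nonzero eigenvalue of every }Q_J,\ J\subseteq\{0,\dots,m\},\text{ is at least }1/\kappa .\tag{2}$$

Such a number always exists, and linear constraints have no effect on it. We also fix $M\ge\max_i(1+\|b_i\|+|c_i|)$.

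Let $R\ge1$ bound the norm of some optimal solution; Corollary 3.1 removes the need to know $R$. Replacing $f_i(x)$ by $R^{-2}f_i(Rx)$ and $\varepsilon$ by $\varepsilon/R^2$ preserves the matrices and the bound $M$. We therefore take $R=1$ and append the constraint

$$f_{m+1}(x)=\tfrac12(\|x\|^2-1)\le0 ,$$

so that $Q_{m+1}=I$. There are now $p=m+2\ge3$ functions, and we write $f=(f_0,\dots,f_{m+1})$. The nonzero eigenvalues of every $Q_J$, $J\subseteq\{0,\dots,m+1\}$, lie in $[1/\kappa,2]$.

### 2.1. The Lagrangian dual and its barrier.

For $\lambda\in\mathbb R^p_{++}$ the matrix $Q(\lambda)=\sum_i\lambda_iQ_i$ is positive definite. Let $x(\lambda)$ be the minimizer of $\lambda^Tf(x)$ and let $q(\lambda)$ be the minimum. Let $G(\lambda)$ be the $n\times p$ matrix with columns $\nabla f_i(x(\lambda))$, so that $G(\lambda)\lambda=0$.

Given a level $t$ and a tolerance $\sigma$, put

$$\beta=(t+\sigma,\sigma,\dots,\sigma,0)\in\mathbb R^p,\qquad \Psi_\beta(\lambda)=\beta^T\lambda-q(\lambda)-\sum_i\log\lambda_i .$$

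With division of vectors understood componentwise, the gradient and Hessian of $\Psi_\beta$ are

$$\nabla\Psi_\beta(\lambda)=\beta-f(x(\lambda))-1/\lambda,\qquad H(\lambda)=\operatorname{diag}(\lambda)^{-2}+G(\lambda)^TQ(\lambda)^{-1}G(\lambda).\tag{3}$$

Let $\|\xi\|_\lambda=(\xi^TH(\lambda)\xi)^{1/2}$, and let $\|\cdot\|_\lambda^*$ be the dual norm. From (3),

$$\|\xi/\lambda\|\le\|\xi\|_\lambda,\qquad\|\xi/\lambda\|_1\le\sqrt p\,\|\xi\|_\lambda,\qquad\|\lambda\|_\lambda=\sqrt p,\qquad\|g\|^*_\lambda\le\sum_i\lambda_i|g_i| .\tag{4}$$

If $\lambda^\beta$ minimizes $\Psi_\beta$, then $x^\beta=x(\lambda^\beta)$ satisfies

$$f(x^\beta)=\beta-1/\lambda^\beta<\beta .\tag{5}$$

Hence $x^\beta$ is a $\sigma$-solution whenever $t\le f^*$, and we will follow these minimizers as $\sigma$ decreases. The obstacle, pointed out in [2, §2.1], is the inverse in (3). In the semidefinite case, the condition number of $Q(\lambda)$ need not even remain bounded.

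### 2.2. A layered representation of the dual.

Fix $\lambda>0$. For each index $i$ define

$$\theta_i=\lambda_i^{-1/2},\qquad J_i=\{i':\lambda_{i'}\ge\lambda_i\},\qquad V_i=\operatorname{range}Q_{J_i},$$

and let $U_i$ be the orthogonal projector onto $V_i$. Since $i\in J_i$, we have $Q_i=U_iQ_iU_i$.

The letter $i$ always denotes an original index. The letters $j$ and $l$ denote the same indices renumbered $1,\dots,p$ in order of nonincreasing multipliers, with ties broken arbitrarily. In that numbering,

$$\theta_1\le\dots\le\theta_p,\qquad V_1\subseteq\dots\subseteq V_p=\mathbb R^n,$$

and we set $U_0=0$. The projectors $\Pi_j=U_j-U_{j-1}$ are mutually orthogonal and sum to $I$. Define

$$T=\sum_j\theta_j\Pi_j,\qquad T_j=TU_j=\sum_{l\le j}\theta_l\Pi_l,\qquad W=TQ(\lambda)T,\qquad A=TG(\lambda).$$

Note that $\|T_j\|\le\theta_j$. The scaling $T$ removes the effect of the multipliers on the conditioning.

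**Lemma 2.1.** *We have $W=\sum_j\lambda_jT_jQ_jT_j$ and $\kappa^{-1}I\preceq W\preceq2I$. Moreover,*

$$H(\lambda)=\operatorname{diag}(\lambda)^{-2}+A^TW^{-1}A,\qquad A\lambda=0,\qquad\|A\xi\|\le\sqrt2\,\|\xi\|_\lambda .$$

*Proof.* The formula for $W$ follows from $Q_j=U_jQ_jU_j$. With $\lambda_{p+1}=0$, summation by parts gives

$$Q(\lambda)=\sum_j(\lambda_j-\lambda_{j+1})Q_{J_j},\qquad T^{-2}=\sum_j(\lambda_j-\lambda_{j+1})U_j .$$

Since $\kappa^{-1}U_j\preceq Q_{J_j}\preceq2U_j$, we get $\kappa^{-1}T^{-2}\preceq Q(\lambda)\preceq2T^{-2}$, which bounds $W$. The remaining claims follow from (3) and $G(\lambda)\lambda=0$. □

The projectors are not available, so we replace them by polynomials. Set

$$\delta=10^{-8}p^{-7}\kappa^{-4}.$$

This tolerance does not depend on $\varepsilon$. Lemma A.3 provides polynomials $\phi$ and $\chi$ of degree $O(D)$, where $D=\sqrt\kappa\log(p\kappa)$, such that

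$$\phi(0)=0,\qquad1-\delta\le\phi(s)\le1\quad\text{and}\quad|\chi(s)-1/s|\le\delta\quad\text{for }s\in[1/(2\kappa),3].\tag{6}$$

Define $\hat U_0=0$ and the symmetric matrices

$$\hat U_j=\phi(Q_{J_j}),\qquad\hat T_j=\sum_{l\le j}\theta_l(\hat U_l-\hat U_{l-1}),\qquad\hat W=\sum_j\lambda_j\hat T_jQ_j\hat T_j,\qquad S=\chi(\hat W).$$

They are only applied to vectors and are never formed. We have $(1-\delta)U_j\preceq\hat U_j\preceq U_j$. In particular, the range of $\hat U_j$ lies exactly in $V_j$.

**Definition 2.1.** A *representation at $\lambda$* consists of vectors $x_i\in\mathbb R^n$ and matrices $G_i\in\mathbb R^{n\times p}$, $i=0,\dots,m+1$, such that the columns of $G_i$ belong to $V_i$ and

$$\sum_iG_i\xi=\sum_i\xi_i(Q_ix_i+b_i)\qquad\text{for every }\xi\in\mathbb R^p .\tag{7}$$

The copy $x_i$ is meant to approximate $x(\lambda)$ only on $V_i$, and only on the scale $\theta_i$. The matrices $G_i$ distribute the gradients among the layers. We use two elementary operations.

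- A *move* to new copies $x_i'$ adds $Q_i(x_i'-x_i)$ to column $i$ of $G_i$ and replaces $x_i$ by $x_i'$, for every $i$.
- A *sweep* computes $B_j=\sum_{l\ge j}G_l$, with $B_{p+1}=0$, and then replaces every $G_j$ by $G_j+\hat U_jB_{j+1}-\hat U_{j-1}B_j$.

Both operations produce a representation at $\lambda$. For the sweep, the columns added to $G_j$ lie in $V_j$, and the added terms telescope.

### 2.3. The layered dual algorithm.

The algorithm is built from two procedures. The first improves a representation and estimates the quantities in (3).

**Refinement at $\lambda$.**

(R1) Move to $x_j'=x_j-\sum_{l<j}\hat U_l(x_{l+1}-x_l)$.

(R2) Sweep, and then compute $v=S\sum_j\theta_jG_j\lambda$.

(R3) Move to $x_j''=x_j'-\hat T_jv$.

(R4) Sweep. From the resulting representation compute

$$\hat A=\sum_j\theta_jG_j,\qquad\hat H=\operatorname{diag}(\lambda)^{-2}+\hat A^TS\hat A,\qquad\hat f=\big(c_i-\tfrac12x_i^TQ_ix_i\big)_{i=0}^{m+1}+\sum_iG_i^Tx_i .$$

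The second procedure carries a representation to new multipliers $\lambda^+$, whose order may differ from that of $\lambda$. A superscript $+$ marks objects defined from $\lambda^+$.

**Transfer from $\lambda$ to $\lambda^+$.** For each $i$, choose

$$\pi(i)\in\operatorname*{argmin}_{i'\in J_i}\lambda^+_{i'},\qquad\rho(i)\in\operatorname*{argmin}_{i'\in J_i^+}\lambda_{i'} .$$

Replace the matrices by $G^+_{i'}=\sum_{i:\,\pi(i)=i'}G_i$. Then move to the copies $x_i^+=x_{\rho(i)}$.

By construction,

$$J_i\subseteq J^+_{\pi(i)},\qquad J_i^+\subseteq J_{\rho(i)} .\tag{8}$$

The first inclusion shows that the outcome is a representation at $\lambda^+$. We can now state the layered dual (LD) algorithm.

**LD Algorithm for (QCQP).** Let $\varepsilon\in(0,1)$. Initialize

$$t=-M,\qquad\sigma=\sigma_0=100pM,\qquad\lambda=\lambda^0=(1/\sigma_0,\dots,1/\sigma_0,2).$$

Let all the copies be zero, let $G_{m+1}$ have columns $b_0,\dots,b_m,0$, and let the other $G_i$ be zero. Refine this representation. Then repeat the following steps.

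1. If $\sigma\le\varepsilon/2$, leave $t$ and $\sigma$ unchanged and call the iteration *final*. Otherwise,
$$t\leftarrow t+\frac1{20\lambda_0}\quad\text{if }\ \sigma\sum_{i=0}^m\lambda_i>2p,\qquad\qquad\sigma\leftarrow\Big(1-\frac1{40p}\Big)\sigma\quad\text{if not}.$$
2. With the current $\beta$, compute $\lambda^+=\lambda-\hat H^{-1}(\beta-\hat f-1/\lambda)$.
3. Transfer the representation to $\lambda^+$, set $\lambda\leftarrow\lambda^+$, and refine.

Stop after $\lceil\log_2(4M/\varepsilon)\rceil$ final iterations, and return the copy $x_{m+1}$ attached to the ball constraint.

## 3. Linear rate of convergence of LD.

The proof rests on two estimates. A transfer loses at most a factor polynomial in $p$ and $\kappa$ in the accuracy of the representation, and one refinement gains more than this factor.

### 3.1. Preliminaries.

For a representation at $\lambda$, define the seminorm

$$\Gamma(\xi)=\sum_i\theta_i\|G_i\xi\| .$$

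**Definition 3.1.** A representation at $\lambda$ is *$(e,\gamma)$-accurate* if

$$\|U_i(x_i-x(\lambda))\|\le e\,\theta_i\ \text{ for all }i,\qquad\Gamma(\lambda)\le e,\qquad\Gamma(\xi)\le\gamma\|\xi\|_\lambda\ \text{ for all }\xi .$$

We first estimate the polynomial approximations and the two elementary operations.

**Lemma 3.1.** *We have $\|\hat T_j-T_j\|\le\delta\theta_j$, $\ \|S-W^{-1}\|\le7p\kappa^2\delta$, and $\|S\|\le2\kappa$.*

*Proof.* The matrix

$$T_j-\hat T_j=\theta_j(U_j-\hat U_j)-\sum_{l<j}(\theta_{l+1}-\theta_l)(U_l-\hat U_l)$$

is a difference of two positive semidefinite matrices of norm at most $\delta\theta_j$. This proves the first bound. Since $\lambda_j\theta_j^2=1$ and $\|Q_j\|\le1$, Lemma 2.1 now gives $\|\hat W-W\|\le3p\delta$. Hence the spectrum of $\hat W$ lies in $[1/(2\kappa),3]$, and $\|\hat W^{-1}-W^{-1}\|\le6p\kappa^2\delta$. The other two bounds follow from (6). □

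**Lemma 3.2.** (i) *A move with $\|Q_i(x_i'-x_i)\|\le\mu\theta_i$ for all $i$ increases $\Gamma(\xi)$ by at most $\mu\|\xi/\lambda\|_1$.*

(ii) *Let $G_j'$ and $\Gamma'$ result from a sweep, and let $g=\sum_jG_j\xi$. Then*

$$\Big\|\sum_j\theta_jG_j'\xi-Tg\Big\|\le2p\delta\,\Gamma(\xi),\qquad\Gamma'(\xi)\le\sqrt p\,\|Tg\|+2p\delta\,\Gamma(\xi)\le p\,\Gamma(\xi).$$

*Proof.* Part (i) follows from $\theta_i^2=1/\lambda_i$. For (ii), recall that $G_l\xi\in V_l$. Therefore

$$G_j\xi+U_jB_{j+1}\xi-U_{j-1}B_j\xi=\Pi_jB_j\xi=\Pi_jg .$$

Since $\theta_l$ is nondecreasing in $l$, both $\|B_j\xi\|$ and $\|B_{j+1}\xi\|$ are at most $\Gamma(\xi)/\theta_j$. It follows that

$$\theta_j\|G_j'\xi-\Pi_jg\|\le2\delta\,\Gamma(\xi).$$

Sum over $j$, and use $\sum_j\theta_j\|\Pi_jg\|\le\sqrt p\,\|Tg\|$. The last inequality of the lemma holds because $\|Tg\|=\|\sum_jT_jG_j\xi\|\le\Gamma(\xi)$. □

### 3.2. The representation remains accurate.

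Put

$$\alpha=120\,p^5\kappa^3\delta\le10^{-5}p^{-2}\kappa^{-1}.$$

**Lemma 3.3 (Refinement).** *Suppose that a representation is $(e,3p\kappa)$-accurate, with $e\le3p\kappa$. Then its refinement is $(\alpha e,2\sqrt p)$-accurate, and*

$$\|\hat f-f(x(\lambda))\|_\lambda^*\le3\sqrt p\,\alpha e,\qquad|\xi^T(\hat H-H(\lambda))\xi|\le10^{-2}\|\xi\|_\lambda^2\quad\text{for all }\xi .\tag{9}$$

*Proof.* Write $x=x(\lambda)$, and let $\Gamma_0$ be the seminorm before the refinement. Define

$$w=\sum_j\theta_j^{-1}\Pi_j(x_j-x),\qquad\text{so that}\qquad\|w\|\le\sqrt p\,e .$$

*Step* (R1). For $l<j$ we have $\|U_l(x_{l+1}-x_l)\|\le2e\theta_j$. Hence $\|x_j'-x_j\|\le2pe\theta_j$, and Lemma 3.2(i) gives $\Gamma(\lambda)\le3p^2e$ after this move. Summation by parts yields

$$U_j(x_j-x)-\sum_{l<j}U_l(x_{l+1}-x_l)=\sum_{l\le j}\Pi_l(x_l-x)=T_jw .$$

Consequently,

$$U_j(x_j'-x)=T_jw+r_j,\qquad\|r_j\|\le2p\delta e\,\theta_j .\tag{10}$$

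By (7) and $G(\lambda)\lambda=0$, we have $\sum_jG_j\lambda=\sum_j\lambda_jQ_j(x_j'-x)$. Thus

$$T\sum_jG_j\lambda=\sum_j\lambda_jT_jQ_j(T_jw+r_j)=Ww+r,\qquad\|r\|\le2p^2\delta e .$$

*Step* (R2). After the sweep, Lemma 3.2(ii) gives

$$\Big\|\sum_j\theta_jG_j\lambda-Ww\Big\|\le(6p^3+2p^2)\delta e\le7p^3\delta e .$$

By Lemma 3.1,

$$\|v-w\|\le2\kappa\cdot7p^3\delta e+7p\kappa^2\delta\cdot2\sqrt p\,e\le28p^3\kappa^2\delta e .$$

In particular, $\|v\|\le pe$.

*Step* (R3). By (10), $U_j(x_j''-x)=T_j(w-v)+(T_j-\hat T_j)v+r_j$. Therefore

$$\|U_j(x_j''-x)\|\le e'\theta_j,\qquad e'=30p^3\kappa^2\delta e\le\min\{\alpha e,\ 90p^4\kappa^3\delta\}.\tag{11}$$

This move also has size $\|\hat T_jv\|\le2pe\theta_j$. Applying Lemma 3.2 to the two moves and the intervening sweep, we obtain at this point

$$\Gamma(\xi)\le p\,\Gamma_0(\xi)+3p^2e\,\|\xi/\lambda\|_1 .$$

Hence $\Gamma(\lambda)\le4p^3e$ and $\Gamma(\xi)\le12p^4\kappa\|\xi\|_\lambda$ before the last sweep.

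*Step* (R4). By (7) and (11), the vector $g=\sum_jG_j\xi$ satisfies

$$\|Tg-A\xi\|=\Big\|\sum_j\xi_jT_jQ_j(x_j''-x)\Big\|\le e'\|\xi/\lambda\|_1 .$$

Apply Lemma 3.2(ii) to the last sweep. For $\xi=\lambda$, since $A\lambda=0$, the final seminorm satisfies

$$\Gamma(\lambda)\le p^{3/2}e'+8p^4\delta e\le\alpha e .$$

For $\|\xi\|_\lambda=1$, since $pe'+24p^5\kappa\delta\le\alpha$, we get

$$\|(\hat A-A)\xi\|\le\alpha,\qquad\Gamma(\xi)\le\sqrt{2p}+\alpha\le2\sqrt p .$$

Together with (11), this proves the claimed accuracy.

It remains to prove (9). Let $\|\xi\|_\lambda=1$. Both $\|A\xi\|$ and $\|\hat A\xi\|$ are at most $2$, so

$$|\xi^T(\hat H-H(\lambda))\xi|\le4\|S-W^{-1}\|+4\kappa\alpha\le5\kappa\alpha\le10^{-2}.$$

Now let $x_i$ denote the final copies. Combining (7) with the identity

$$f_i(x)=c_i-\tfrac12x_i^TQ_ix_i+(Q_ix_i+b_i)^Tx+\tfrac12(x-x_i)^TQ_i(x-x_i)$$

gives

$$\xi^T(f(x)-\hat f)=\sum_i(G_i\xi)^T(x-x_i)+\tfrac12\sum_i\xi_i(x-x_i)^TQ_i(x-x_i).$$

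Because $G_i\xi\in V_i$ and $Q_i=U_iQ_iU_i$, we may replace $x-x_i$ by $U_i(x-x_i)$ throughout. The absolute value of the right-hand side is therefore at most

$$\alpha e\,\Gamma(\xi)+\tfrac12(\alpha e)^2\|\xi/\lambda\|_1\le3\sqrt p\,\alpha e .\qquad\square$$

The next lemma places no restriction on how the order of the multipliers changes.

**Lemma 3.4 (Transfer).** *Suppose that a representation at $\lambda$ is $(e,2\sqrt p)$-accurate, and let $h=\|\lambda^+-\lambda\|_\lambda$. If $e,h\le1/4$, then the transferred representation is $(3p\kappa(e+h),\,3p\kappa)$-accurate at $\lambda^+$.*

*Proof.* By (4), $\frac34\lambda\le\lambda^+\le\frac54\lambda$. Since $\pi(i)\in J_i$ and $\rho(i)\in J_i^+$, we have

$$\lambda^+_{\pi(i)}\ge\tfrac34\lambda_{\pi(i)}\ge\tfrac34\lambda_i,\qquad\lambda_{\rho(i)}\ge\tfrac45\lambda^+_{\rho(i)}\ge\tfrac45\lambda_i^+ .$$

Thus

$$\theta^+_{\pi(i)}\le\tfrac65\theta_i,\qquad\theta_{\rho(i)}\le\tfrac65\theta_i^+,\qquad\theta_i\le\tfrac65\theta_i^+ .\tag{12}$$

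By (8), $V_i^+\subseteq V_{\rho(i)}$, and so

$$\|U_i^+(x_{\rho(i)}-x(\lambda))\|\le\tfrac65e\,\theta_i^+ .\tag{13}$$

For $u=x(\lambda^+)-x(\lambda)$, Lemma A.1(iii) gives

$$\|U_i^+u\|^2\le\kappa\,u^TQ_{J_i^+}u\le\kappa(\theta_i^+)^2u^TQ(\lambda^+)u\le\kappa\big(\tfrac65h\,\theta_i^+\big)^2 .$$

Adding the two bounds proves the required estimate for the copies.

By (12) and (13), the move in the transfer satisfies $\|Q_i(x_{\rho(i)}-x_i)\|\le\frac{12}5e\theta_i^+$. Hence (12) and Lemma 3.2(i) yield

$$\Gamma^+(\xi)\le\tfrac65\Gamma(\xi)+\tfrac{12}5e\,\|\xi/\lambda^+\|_1 .$$

Since $\Gamma(\lambda^+)\le e+2\sqrt p\,h$, we obtain $\Gamma^+(\lambda^+)\le3p(e+h)$. Finally, $\|\xi\|_\lambda\le\frac43\|\xi\|_{\lambda^+}$ by Lemma A.1(i). Therefore $\Gamma^+(\xi)\le4\sqrt p\,\|\xi\|_{\lambda^+}\le3p\|\xi\|_{\lambda^+}$. □

### 3.3. Proving the linear rate.

Let $\lambda^k,\beta^k,t_k,\sigma_k$ be the values after $k$ iterations. Define

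$$\nu_k=\|\nabla\Psi_{\beta^k}(\lambda^k)\|^*_{\lambda^k},\qquad h_k=\|\lambda^{k+1}-\lambda^k\|_{\lambda^k},$$

$$e_0=1,\qquad e_{k+1}=3p\kappa(\alpha e_k+h_k),\qquad\zeta_k=3\sqrt p\,\alpha e_k .$$

**Lemma 3.5.** *The algorithm is well defined, and the following hold for every $k$.*

(i) *We have $\nu_k\le1/20$, $e_k\le3p\kappa$, and $\zeta_k\le10^{-3}$. Before its refinement, the representation at $\lambda^k$ is $(e_k,3p\kappa)$-accurate.*

(ii) *We have $\|\nabla\Psi_{\beta^{k+1}}(\lambda^k)\|^*_{\lambda^k}\le1/10$.*

(iii) *If iteration $k+1$ is final, then $\nu_{k+1}+10\zeta_{k+1}\le\frac12(\nu_k+10\zeta_k)$.*

*Proof.* Since $Q(\lambda^0)\succeq2I$, we have $\|x(\lambda^0)\|\le pM/(2\sigma_0)=1/200$. For $i\le m$, $|f_i|\le M$ on the unit ball. Hence the $i$th component of $\nabla\Psi_{\beta^0}(\lambda^0)$, multiplied by $\lambda_i^0$, has absolute value at most $2M/\sigma_0=1/(50p)$. For $i=m+1$ this absolute value is $\|x(\lambda^0)\|^2$. By (4), $\nu_0\le1/20$. Initially $\Gamma(\xi)\le\|\xi/\lambda^0\|_1/(100p)$, so the initial representation is $(1,1)$-accurate. This proves (i) for $k=0$.

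Suppose that (i) holds for $k$. Step 1 ensures that

$$\sum_i\lambda_i^k\,|\beta_i^{k+1}-\beta_i^k|\le1/20 ,\tag{14}$$

so (ii) follows from (4). By (9), Lemma A.2 applies to Step 2 with $\zeta=\zeta_k$. It gives $h_k\le1/9$ and $\nu_{k+1}\le1/40+2\zeta_k\le1/20$. Since $\alpha e_k\le\zeta_k$, we have $e_{k+1}\le3p\kappa$ and

$$\zeta_{k+1}=9p^{3/2}\kappa\alpha\,(\alpha e_k+h_k)\le10^{-4}(\zeta_k+h_k)\le10^{-3}.$$

Lemmas 3.3 and 3.4 now complete the proof of (i) for $k+1$.

In a final iteration $\beta$ is unchanged. Lemma A.2 then gives $\nu_{k+1}\le\nu_k/4+2\zeta_k$ and $h_k\le2(\nu_k+\zeta_k)$. Hence $\zeta_{k+1}\le10^{-3}(\nu_k+\zeta_k)$, and (iii) follows. □

So far we have not used the existence of an optimal solution in the unit ball. It enters in the next lemma.

**Lemma 3.6.** *For all $k$, $t_k\le f^*$. If none of the first $k$ iterations is final, then*

$$\sigma_k\le2\sigma_0\exp\big(-k/(90p)\big).$$

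*Proof.* Evaluating $\lambda^Tf$ at an optimal solution in the unit ball gives $q(\lambda)\le\lambda_0f^*$. At the start of an iteration, (3), (4), and Lemma 3.5(i) give

$$\beta^T\lambda-q(\lambda)-p=\lambda^T\nabla\Psi_\beta(\lambda)\le\sqrt p/20 .$$

Therefore

$$\lambda_0(f^*-t)\ge\sigma\sum_{i=0}^m\lambda_i-p-\sqrt p/20 .$$

When Step 1 raises $t$, the right-hand side exceeds $1$. Since $t_0\le f^*$, the first claim follows by induction.

We next compare the numbers of the two kinds of updates. By Lemmas 3.5(ii) and A.1(ii), the minimizer of $\Psi_{\beta^{k+1}}$ exists and lies between $\frac89\lambda^k$ and $\frac{10}9\lambda^k$. The same holds for $\beta^0$ and $\lambda^0$. By (5),

$$\omega(\beta):=\min_\lambda\Psi_\beta(\lambda)=p-\sum_i\log\lambda_i^\beta .$$

Evaluating $\Psi_{\beta^k}$ at the minimizer of $\Psi_{\beta^{k+1}}$ gives

$$\omega(\beta^{k+1})-\omega(\beta^k)\ge(\beta^{k+1}-\beta^k)^T\lambda^{\beta^{k+1}} .$$

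Thus raising $t$ increases $\omega$ by at least $8/180$. By (14), lowering $\sigma$ decreases $\omega$ by at most $10/180$.

On the other hand, $\|x^\beta\|<1$, $t\le M$, and $\sigma\le\sigma_0$ for every $\beta$ that occurs. Hence (5) gives $1/\lambda_i^\beta\le1.01/\lambda_i^0$ for all $i$. Initially $1/\lambda_i^{\beta^0}\ge0.9/\lambda_i^0$. It follows that

$$\omega(\beta^k)-\omega(\beta^0)\le p\log(1.01/0.9)\le p/8 .$$

If $k'$ of the first $k$ iterations lower $\sigma$, then $8(k-k')-10k'\le180p/8$. Hence $k'\ge\frac49(k-3p)$. The result follows from $\sigma_k\le\sigma_0\exp(-k'/(40p))$. □

We can now establish the main result, which we state for a general radius $R$.

**Theorem 3.1 (Linear Rate for Every Solvable Convex QCQP).** *Let $Q_0,\dots,Q_m$ be positive semidefinite, with $\sum_{i=0}^mQ_i\preceq I$, and let $\kappa$ satisfy (2). Suppose that* (QCQP) *has an optimal solution of norm at most $R$, where $R\ge1$. For every $\varepsilon\in(0,1)$, the LD algorithm, applied after the rescaling of §2, returns an $\varepsilon$-solution within*

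$$100\,p\log(400\,pMR^2/\varepsilon)\tag{15}$$

*iterations, where $p=m+2$. Each iteration uses $O(p^3\kappa\log^2(p\kappa))$ products and $O(np^3\kappa\log^2(p\kappa))$ further scalar operations. Besides the data, $O(p^2n)$ numbers are stored. All implied constants are absolute.*

*Proof.* It suffices to treat $R=1$. By Lemma 3.6, at most $1+90p\log(400pM/\varepsilon)$ iterations are not final. Adding the final iterations gives (15).

Let $\lambda,\beta,\nu,\zeta$ be the values at termination. By Lemma 3.5,

$$\nu+10\zeta\le0.06\,\varepsilon/(4M).$$

By (5) and Lemma 3.6, $x^\beta$ is an $(\varepsilon/2)$-solution in the unit ball, and $\lambda^\beta_{m+1}\ge2$. Hence $Q(\lambda^\beta)\succeq I$. Lemma A.1(ii) and (iii) give

$$\lambda_{m+1}\ge1,\qquad\|x(\lambda)-x^\beta\|\le2\nu .$$

The projector attached to the ball constraint is the identity. Lemma 3.3 therefore gives $\|x_{m+1}-x(\lambda)\|\le\zeta$. Thus $\|x_{m+1}-x^\beta\|\le\varepsilon/(4M)$. Each $f_i$ is $2M$-Lipschitz on the ball of radius $2$, so $x_{m+1}$ is an $\varepsilon$-solution.

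We turn to the cost. Applying one $\hat U_j$ to a vector takes $O(pD)$ products. To apply $\hat W$ to a vector $u$, compute the $p$ vectors $\hat U_lu$, and from them all the vectors $y_j=\lambda_jQ_j\hat T_ju$. Then use

$$\sum_j\hat T_jy_j=\sum_l\hat U_l\Big(\theta_ly_l-(\theta_{l+1}-\theta_l)\sum_{j>l}y_j\Big),$$

where the second term in parentheses is absent for $l=p$. This takes $O(p^2D)$ products, so applying $S$ takes $O(p^2D^2)$.

An iteration applies $S$ to $p+1$ vectors. Its sweeps and moves, including the computation of the new copies, take $O(p^3D)$ products. The total is $O(p^3D^2)$, as claimed. The vector operations, the inner products, the sorting, and the system of order $p$ in Step 2 take $O(np^3D^2)$ scalar operations. The polynomials are applied by three-term recurrences, so the storage is dominated by the $p$ matrices $G_i$. □

Restarts remove the need to know $R$ or to fix $\varepsilon$, and they give linear convergence to the optimal set. Let

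$$r(x)=\max\{0,\ f_0(x)-f^*,\ f_1(x),\dots,f_m(x)\}.$$

For $s=1,2,\dots$, run LD with $R=1/\varepsilon=2^{2^s}$, and abandon a run if it exceeds (15). Let $z^N$ be the most recent output available after a total of $N$ products.

**Corollary 3.1.** *There is an absolute constant $c>0$ such that, for every solvable* (QCQP) *normalized as in §2 and all sufficiently large $N$,*

$$r(z^N)\le\exp\Big(-\frac{c\,N}{p^4\kappa\log^2(p\kappa)}\Big).$$

*Moreover, the distance from $z^N$ to $X^*$ converges to zero R-linearly.*

*Proof.* Every run is well defined, because Lemma 3.5 does not require $R$ to be valid. For large $s$ the radius is valid, and run $s$ returns a point with $r\le2^{-2^s}$. Also for large $s$, the first $s+1$ runs together use $O(2^sp^4\kappa\log^2(p\kappa))$ products. This proves the estimate.

Wang and Pang [16] proved that, for a consistent finite system of convex quadratic inequalities with maximal violation $r(x)$, there are $C>0$ and an integer $d\ge0$ such that every $x$ lies within $C(r(x)+r(x)^{2^{-d}})$ of the solution set. Apply this to the system defining $X^*$. □

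**Remark 3.1.** Suppose that all the matrices are positive definite, as in [2]. Then we may take $\hat U_j=U_j=I$ for $j\ge1$, and an iteration costs only $O(p^2\sqrt\kappa\log(p\kappa))$ products. Let $\mu_0,\dots,\mu_m$ be Fritz John multipliers at the solution $x^*$, normalized to sum to one. Every $\varepsilon$-solution $x$ satisfies

$$\frac{\|x-x^*\|^2}{2\kappa}\le\mu_0(f_0(x)-f^*)+\sum_{i=1}^m\mu_if_i(x)\le\varepsilon .$$

In this case the rate for the distance is therefore explicit as well, with or without Slater's condition.

### 3.4. The dependence on $\kappa$ is nearly optimal.

In view of Remark 3.1, one may ask whether $\sqrt\kappa$ is also attainable in the semidefinite case. Call an algorithm a *span method* if its output, and every vector that it multiplies by a matrix $Q_i$, lie in the span of the $b_i$ and of the earlier products. LD is a span method. The following construction adapts those of Scaman et al. [14] and Salim et al. [13] for affinely constrained problems.

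**Theorem 3.2.** *Let $\kappa=24N^2$ for an integer $N\ge1$, and let $\varepsilon\in(0,1)$. There is an instance satisfying the assumptions of Theorem 3.1 with $m=1$, $R=1$, and $M=2$ on which every span method needs at least*

$$\frac\kappa{96}\log\frac1{55\,\kappa^5\varepsilon}$$

*products to find an $\varepsilon$-solution.*

*Proof.* Fix an integer $K>1+\kappa\log(1/\varepsilon)$. In this proof, $j$ and $l$ label the coordinates $x_{j,l}$, where $1\le j\le K$ and $1\le l\le3N$. Put

$$\tau=\exp(-1/N),\qquad\eta=\tfrac13(\tau+\tau^{-1}-2)\in\big[\tfrac1{3N^2},1\big],\qquad a=\tfrac1{2N}.$$

With the convention $x_{0,l}=0$, define

$$f_1(x)=\frac1{16}\sum_{j=1}^K\sum_{l=1}^{3N-1}(x_{j,l}-x_{j,l+1})^2,$$

$$f_0(x)=\frac1{16}\bigg[\eta\|x\|^2+\sum_{l=1}^N\Big(\sum_{j=0}^{K-1}(x_{j,2N+l}-x_{j+1,l})^2+(1-\tau)x_{K,2N+l}^2-2a\,x_{1,l}\Big)\bigg].$$

Then $\kappa^{-1}I\preceq Q_0\preceq\frac38I$ and $Q_1\preceq\frac12I$. The smallest nonzero eigenvalue of $Q_1$ is $\frac12\sin^2(\pi/(6N))\ge1/\kappa$. Thus (2) holds.

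The feasible points are those with $x_{j,l}=u_j$ for all $l$. The optimality conditions on this subspace are

$$(2+3\eta)u_j=u_{j-1}+u_{j+1}\quad(1\le j\le K),\qquad u_0=a,\qquad u_{K+1}=\tau u_K .$$

Hence $x^*_{j,l}=a\tau^j$. It follows that $\|x^*\|^2\le3Na^2\cdot N/2<1$ and $\|\nabla f_0(x^*)\|\le1$.

An $\varepsilon$-solution $x$ lies within $\sqrt{2\kappa\varepsilon}$ of the feasible subspace, and $\nabla f_0(x^*)$ is orthogonal to that subspace. Strong convexity of $f_0$ therefore gives

$$\|x-x^*\|^2\le2\kappa\big(\varepsilon+\sqrt{2\kappa\varepsilon}\big)\le6\kappa^{3/2}\sqrt\varepsilon .\tag{16}$$

Give the coordinate $(j,l)$ the depth $(j-1)N+\min\{N,\max\{0,l-N\}\}$. The vector $b_0$ is supported at depth zero, and $b_1=0$. Both matrices couple only coordinates whose depths differ by at most one. After $k$ products, the output of a span method therefore vanishes at all depths greater than $k$.

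If $k\ge NK$, the claimed bound holds. Otherwise the output has $x_{j,3N}=0$ for $j=\lfloor k/N\rfloor+1$. Hence

$$\|x-x^*\|^2\ge a^2\tau^{2j}\ge\frac6\kappa\exp\Big(-2-\frac{48k}\kappa\Big).$$

Comparison with (16) gives $\exp(-96k/\kappa)\le55\kappa^5\varepsilon$. □

For fixed $m$, the number of products per digit in Theorem 3.1 is thus optimal among span methods up to a factor $O(\log^2(2\kappa))$.

## Appendix.

This appendix contains the facts about $\Psi_\beta$, Newton's method, and Chebyshev polynomials that were used above.

**Lemma A.1.** *Let $\lambda>0$ and $h=\|\lambda'-\lambda\|_\lambda<1$. Then $\lambda'>0$, and the following hold.*

(i) *For all $\xi$, $(1-h)\|\xi\|_\lambda\le\|\xi\|_{\lambda'}\le(1-h)^{-1}\|\xi\|_\lambda$. Moreover,*

$$\|\nabla\Psi_\beta(\lambda')-\nabla\Psi_\beta(\lambda)-H(\lambda)(\lambda'-\lambda)\|^*_\lambda\le h^2/(1-h).$$

(ii) *If $\nu=\|\nabla\Psi_\beta(\lambda)\|_\lambda^*<1$, then $\Psi_\beta$ has a unique minimizer $\lambda^\beta$, and $\|\lambda^\beta-\lambda\|_\lambda\le\nu/(1-\nu)$.*

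(iii) *If $h\le1/4$, then $u=x(\lambda')-x(\lambda)$ satisfies $u^TQ(\lambda')u\le(6h/5)^2$.*

*Proof.* Positivity of $\lambda'$ follows from (4). Fix $\xi$, and put

$$y=Q(\lambda)^{-1}G(\lambda)\xi,\qquad a=\|\xi/\lambda\|,\qquad b^2=y^TQ(\lambda)y .$$

The derivative of $x(\lambda)$ in the direction $\xi$ is $-y$. Differentiating (3) shows that the third derivative of $\Psi_\beta$ in this direction is

$$-3\sum_i\xi_i\,y^TQ_iy-2\sum_i(\xi_i/\lambda_i)^3 .$$

Its absolute value is at most

$$3ab^2+2a^3\le2(a^2+b^2)^{3/2}=2\|\xi\|_\lambda^3 .$$

Since $q(\lambda)\le\lambda^Tf(0)$, the function $\Psi_\beta$ tends to infinity at the boundary of the orthant. It is therefore a closed standard self-concordant function with a positive definite Hessian. Parts (i) and (ii) hold for every such function; see Nesterov [9, §4.1].

For (iii), the gradient of $(\lambda')^Tf$ at $x(\lambda)$ is $G(\lambda)(\lambda'-\lambda)$. Hence $u=-Q(\lambda')^{-1}G(\lambda)(\lambda'-\lambda)$. Since $Q(\lambda')\succeq\frac34Q(\lambda)$, we obtain $u^TQ(\lambda')u\le\frac43h^2$. □

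**Lemma A.2.** *Suppose that $\nu=\|\nabla\Psi_\beta(\lambda)\|_\lambda^*\le1/10$ and $\|\hat g-\nabla\Psi_\beta(\lambda)\|_\lambda^*\le\zeta\le10^{-3}$. Let $\hat H$ be a symmetric matrix satisfying the second inequality in (9). Then $\lambda^+=\lambda-\hat H^{-1}\hat g$ satisfies*

$$\|\lambda^+-\lambda\|_\lambda\le\frac{\nu+\zeta}{0.99}\le\frac19,\qquad\|\nabla\Psi_\beta(\lambda^+)\|^*_{\lambda^+}\le\frac\nu4+2\zeta .$$

*Proof.* The bound on $h=\|\lambda^+-\lambda\|_\lambda$ follows from $\hat H\succeq0.99H(\lambda)$. We also have

$$\|\nabla\Psi_\beta(\lambda)+H(\lambda)(\lambda^+-\lambda)\|^*_\lambda\le\zeta+0.01h .$$

By Lemma A.1(i),

$$\|\nabla\Psi_\beta(\lambda^+)\|^*_{\lambda^+}\le\tfrac98\big(\zeta+0.01h+h/8\big)\le\nu/4+2\zeta .\qquad\square$$

**Lemma A.3.** *There are polynomials $\phi$ and $\chi$ of degree $O(\sqrt\kappa\log(\kappa/\delta))$ that satisfy (6) and can be applied to a vector by three-term recurrences.*

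*Proof.* Let $[a,b]=[1/(2\kappa),3]$, let $C_d$ be the Chebyshev polynomial of degree $d$, and put

$$P(s)=C_d\Big(\frac{b+a-2s}{b-a}\Big)\Big/C_d\Big(\frac{b+a}{b-a}\Big).$$

Then $P(0)=1$ and $|P|\le2\exp(-2d/\sqrt{6\kappa})$ on $[a,b]$. Choose the least $d$ for which this bound is at most $\delta/(2\kappa)$, and take

$$\phi=1-P^2,\qquad\chi(s)=(1-P(s))/s .$$

The polynomials $P$ and $\chi$ give the residual and the iterate of $d$ steps of the Chebyshev iteration started at zero; see Saad [12, §12.3]. □
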